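# A sharp existence threshold for quasi-Nash equilibria of maximum-flow interdiction games with separable costs

Claude

*Autonomous unpublished manuscript*

**Abstract** Taking up the existence question for the value-function based games of Hao and Pang (Math Program 180:33–73, 2020), this paper determines when a maximum-flow interdiction game is guaranteed to have a quasi-Nash, equivalently local Nash, equilibrium. Each interdictor has its own origin-destination pair, increasing separable convex costs, and bound constraints but no budget; capacity reductions add up. An interdictor's *effort* on an arc is the amount it would remove if each unit removed lowered its flow by one unit. Suppose that each arc is relevant to at most $d$ interdictors, whose efforts on it differ by a factor of at most $\rho$. We find an explicit threshold $\rho_d$, with $\rho_2=\infty$, $\rho_3=3$, $\rho_4=5/2$ and $\rho_d-1\sim(2+\sqrt2)/d$. Below it, an equilibrium exists on every network. For fixed $d,\rho$ and integer data, one is computed in time polynomial in the size of the game and the largest effort. Above it, equilibria can be absent for an open set of capacities, and deciding existence is NP-complete even for bounded efforts. When arcs cannot be severed, we characterize all families of efforts that guarantee existence for almost all capacities. For separable quadratic costs and arbitrary concave, nondecreasing, piecewise affine value functions, existence is guaranteed exactly when the players' costs are proportional.

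**Keywords** Noncooperative games · Network interdiction · Quasi-Nash equilibrium · Minimum cuts · Computational complexity

**Mathematics Subject Classification** 90C33 · 90C35 · 91A10

## 1 Introduction

Placing the optimal value of a linear program in each player's objective, Hao and Pang [7] introduced a class of bilevel games that includes the flow interdiction games of [12]. Because the objectives are neither convex nor differentiable, they sought a *quasi-Nash equilibrium* (QNE), a first-order concept going back to [10]. Their method is the pull-out of [4], which hands the second-level dual variables to auxiliary players.

In the maximum-flow game, a pull-out equilibrium makes each interdictor optimal against one mixture of its minimum cuts. A QNE requires optimality against every minimum cut. Example 1 below shows that the passage from the first notion to the second, asserted in [7, Proposition 4(b) and Theorem 1], fails as stated. The existence of a QNE therefore remains to be decided.

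Other work does not settle it. Continuous shortest-path interdiction gives a convex game [13]. The hardness results in [1] for games among Stackelberg leaders concern global equilibria. The general results known to us for nonconvex nondifferentiable games either use the weaker notion of Clarke stationarity or assume a potential or a contraction; see [3, Chapter 11] and [14].

For maximum-flow games with separable costs and no budgets, we show that existence is governed by how unequal the interdictors sharing an arc are. Below an explicit threshold, a QNE always exists and is reached by exchanging minimum cuts, although a Nash equilibrium may not exist. Above the same threshold, existence is NP-complete. The mechanism is that an interdictor lowers the capacity of the cut it attacks, and so reinforces its own choice. A cycle of responses must overcome this reinforcement. Whether it can do so turns out to be a planar isoperimetric problem.

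Several ingredients have precedents. Summation along closed paths comes from potential games [9], and resource-by-resource estimates are standard for approximate equilibria of congestion games [6]. Self-coupling is known to compensate for asymmetry in threshold networks [15]. Cost functions that guarantee Nash equilibria in congestion games are characterized in [8], and nonexistence examples are converted into hardness proofs in [2].

Section 2 formulates the game and reduces it to a condition on cuts. Sections 3 and 4 prove the two sides of the threshold. Section 5 gives exact criteria for arbitrary families of efforts, first when arcs cannot be severed and then for general value functions with quadratic costs. Section 6 concludes.

*Notation.* We write $t_+\triangleq\max(t,0)$. For a vector $r$ and an index set $C$, $r(C)$ is the sum of the corresponding components.

## 2 Game formulation

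A directed network has arc set $\mathcal A$ and capacities $u^0_a>0$. Interdictor $f\in\{1,\dots,F\}$ has an origin $s_f$, a destination $t_f\ne s_f$, and a convex strategy set $X^f\subseteq\mathbb R^{\mathcal A}_+$. Let $\psi_f(r)$ be the maximum $s_f$–$t_f$ flow under capacities $r$. Given $x^{-f}$, interdictor $f$ solves

$$
\underset{x^f\in X^f}{\text{minimize}}\ \ \theta_f(x)\triangleq\sum_{a}c^f_a(x^f_a)+\psi_f(u(x)),\qquad u_a(x)\triangleq\Big(u^0_a-\sum_g x^g_a\Big)_+, \tag{1}
$$

where each $c^f_a:\mathbb R\to\mathbb R$ is convex. This is the sum-form game of [7, Section 2.2] with one pair per interdictor and with the weights absorbed into the costs.

Let $\mathcal R_f$ be the set of arcs on directed walks from $s_f$ to $t_f$. An *$f$-cut* is the set of arcs of $\mathcal R_f$ leaving a node set that contains $s_f$ but not $t_f$. By the max-flow min-cut theorem, $\psi_f(r)$ is the minimum of $r(C)$ over all $f$-cuts $C$.

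### 2.1 Quasi-Nash equilibria

A feasible tuple $x$ is a *QNE* if $\theta_f(\bullet,x^{-f})'(x^f;z-x^f)\ge0$ for all $f$ and $z\in X^f$. It is a *local Nash equilibrium* if each $x^f$ is a local minimizer of $\theta_f(\bullet,x^{-f})$ on $X^f$.

**Lemma 1** *Suppose that each $\theta_f(\bullet,x^{-f})$ is the minimum of finitely many finite convex functions, called pieces. Then $x$ is a QNE if and only if each $x^f$ minimizes over $X^f$ every piece active at $x^f$. This holds if and only if $x$ is a local Nash equilibrium.*

*Proof* The directional derivative of the minimum is the least directional derivative of an active piece. Convexity of the pieces gives the first equivalence. Inactive pieces stay above $\theta_f(x)$ near $x^f$, so the condition implies local minimality. Local minimality implies stationarity. □

In (1) there is one piece for each $f$-cut.

**Example 1** Only two arcs, $a=(a',a'')$ and $b=(b',b'')$, can be interdicted, and both have capacity $10$. Add $(s_1,b')$ with capacity $8.5$ and $(s_2,v)$ with capacity $16.5$. Add, with capacity $20$, the arcs $(s_1,a')$, $(v,a')$, $(v,b')$ and the arcs from $a''$ and $b''$ to both destinations. Then

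$$\psi_1=r_a+\min(r_b,8.5),\qquad \psi_2=\min(r_a+r_b,16.5).$$

Both players have cost $\frac78x_a+\frac14x_b$. Their budgets are $x^1_a+4x^1_b\le4$ and $x^2_a+x^2_b\le2$. Each piece has a unique minimizer, so Lemma 1 leaves four candidates:

| Piece of $\psi_1$ | Piece of $\psi_2$ | $x^1$ | $x^2$ | $(r_a,r_b)$ | Player whose piece is inactive |
|---|---|---|---|---|---|
| $r_a+8.5$ | $16.5$ | $(4,0)$ | $(0,0)$ | $(6,10)$ | 2 |
| $r_a+8.5$ | $r_a+r_b$ | $(4,0)$ | $(0,2)$ | $(6,8)$ | 1 |
| $r_a+r_b$ | $r_a+r_b$ | $(0,1)$ | $(0,2)$ | $(10,7)$ | 2 |
| $r_a+r_b$ | $16.5$ | $(0,1)$ | $(0,0)$ | $(10,9)$ | 1 |

Hence there is no QNE. Yet the singleton hypothesis of [7, Proposition 4(b)] holds, because in the sum form the functions denoted there by $u^{f;+}_j$ have one piece. That hypothesis does not exclude multiple second-level dual solutions. The existence of pull-out equilibria is not affected by this example. □

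### 2.2 Separable games

From now until Sect. 5.2 we impose the following condition, which excludes budgets.

**Assumption S.** Each $X^f$ is defined by bounds $0\le x^f_a\le\bar x^f_a$, with $\bar x_a^f\in[0,\infty]$. Each $c^f_a$ is strictly increasing on $\mathbb R_+$. The function $c^f_a(t)-t$ has a unique minimizer $w^f_a$ within the bounds.

We call $w^f_a$ the *effort* of $f$ on $a$. For example, the cost $t^2/(2w)$ on $\mathbb R_+$ and the cost $t/2$ on $[0,w]$ both give effort $w$.

Let $D_a\triangleq\{f:a\in\mathcal R_f\}$. The game has *overlap at most $d$* if $|D_a|\le d$ for all $a$. It has *effort ratio at most $\rho$*, where $1\le\rho<\infty$, if

$$w^f_a\le\rho\, w^g_a\qquad\text{for all } a\in\mathcal A \text{ and } f,g\in D_a .$$

Efforts on different arcs are not compared, and arcs that nobody can interdict are allowed.

For a set $S$ of interdictors, define the load and the residual capacity of $a$ by

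$$y_a(S)\triangleq\min\big(u^0_a,w_a(S)\big),\qquad r_a(S)\triangleq u^0_a-y_a(S),\qquad\text{where } w_a(S)=\sum_{f\in S}w^f_a .$$

A *profile* $\mathbf C=(C^f)_{f=1}^F$ consists of an $f$-cut for each $f$. Put $S_a(\mathbf C)\triangleq\{f:a\in C^f\}$, and let $r^{\mathbf C}$ have components $r_a(S_a(\mathbf C))$. Call $r\ge0$ *self-reproducing* if $r^{\mathbf C}=r$ for **every** profile $\mathbf C$ of cuts that are minimum for $r$.

Let $S_a^-$ and $S_a^+$ be the sets of interdictors for which, respectively, every and some $r$-minimum cut contains $a$. Each equals $S_a(\mathbf C)$ for some profile of minimum cuts. By monotonicity, $r$ is self-reproducing exactly when

$$r_a(S_a^-)=r_a=r_a(S_a^+)\qquad\text{for all }a. \tag{2}$$

By prescribing the sides of the endpoints of each arc in turn, one can test (2) with $O(F|\mathcal A|)$ maximum-flow computations. The same computations give a violating profile if there is one.

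**Proposition 1** *A vector $r$ equals $u(x)$ for some QNE $x$ if and only if it is self-reproducing.*

*Proof* By Lemma 1 and Assumption S, $x$ is a QNE exactly when, for each $f$ and each $u(x)$-minimum $f$-cut $C$,

$$x^f_a=0\ \ (a\notin C),\qquad x^f_a=\min\Big(w^f_a,\Big(u^0_a-\sum_{g\ne f}x^g_a\Big)_+\Big)\ \ (a\in C). \tag{3}$$

Suppose that (3) holds, and let $\mathbf C$ be a profile of minimum cuts. If $u_a(x)>0$, then $x^f_a=w^f_a$ for all $f\in S_a(\mathbf C)$. If $u_a(x)=0$, then $w_a(S_a(\mathbf C))\ge\sum_fx^f_a\ge u^0_a$. In both cases $r^{\mathbf C}_a=u_a(x)$.

Conversely, assume (2), and set $x^f_a=0$ for $f\notin S_a^-$. If $r_a>0$, set $x^f_a=w^f_a$ on $S_a^-$; here (2) forces the efforts on $S_a^+\setminus S_a^-$ to vanish. If $r_a=0$, choose $x^f_a\in[0,w^f_a]$ on $S_a^-$ with sum $u^0_a$. Then $u(x)=r$ and (3) holds. □

Thus existence depends on the costs only through the efforts. The next example shows that a small effort ratio does not yield a Nash equilibrium.

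**Example 2** Let $\rho>1$, and let $a=(a',a'')$ and $b=(b',b'')$ have capacity $U>1+\rho$. Take $s_2=a'$ and $t_2=b''$. Add $(s_1,v)$ with capacity $2U-1-\rho$, and add $(v,a')$, $(v,b')$, $(a'',b')$, $(a'',t_1)$, $(b'',t_1)$ with large capacities. Then

$$\psi_1=\min(r_a+r_b,\,2U-1-\rho),\qquad\psi_2=\min(r_a,r_b).$$

Only $a$ and $b$ can be interdicted, at cost $t/2$, with bounds $x^1\le(\rho,1)$ and $x^2\le(1,\rho)$. A global best response minimizes some piece, so the only candidates are $x^1\in\{(0,0),(\rho,1)\}$ and $x^2\in\{(1,0),(0,\rho)\}$. The unique best responses form the cycle

$$x^1=(0,0)\ \to\ x^2=(0,\rho)\ \to\ x^1=(\rho,1)\ \to\ x^2=(1,0)\ \to\ x^1=(0,0).$$

This game has overlap $2$ and effort ratio $\rho$. It has no Nash equilibrium and no ordinal potential. □

## 3 Existence of equilibria

For $d\ge2$ define

$$\mu_d\triangleq\max_{1\le h\le d}\ \frac1h\sum_{n=0}^{h-1}\min(n,d-1-n),\qquad \rho_d\triangleq1+\frac1{\mu_d}. \tag{4}$$

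| $d$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $\rho_d$ | $\infty$ | $3$ | $5/2$ | $2$ | $9/5$ | $13/8$ |

As $d\to\infty$, the ratio $\mu_d/d$ tends to $\max_{0<b\le1}b^{-1}\int_0^b\min(t,1-t)\,dt=1-1/\sqrt2$. Hence $\rho_d-1\sim(2+\sqrt2)/d$.

In this section $1\le\rho<\rho_d$, and $\delta\triangleq1-(\rho-1)\mu_d\in(0,1]$.

### 3.1 Two inequalities for a single arc

Let $D$ have at most $d$ elements, with weights $w^f\in[\underline w,\rho\underline w]$, where $\underline w>0$. A *walk* is a sequence $S_0,\dots,S_\ell$ of subsets of $D$ in which each step adds or removes one element. Put $\varepsilon_t\triangleq|S_t|-|S_{t-1}|$. The walk is *level* if $|S_\ell|=|S_0|$ and *closed* if $S_\ell=S_0$.

**Lemma 2** *Every level walk satisfies $\sum_{t=1}^\ell\varepsilon_tw(S_{t-1})\le-\delta\underline w\,\ell/2$.*

*Proof* Scale so that $\underline w=1$. The sum is linear in $w$, so we may assume that $j$ elements have weight $\rho$ and $k$ have weight $1$, with $j+k\le d$. Let $p_t$ and $q_t$ count the two kinds in $S_t$. Then $(p_t,q_t)$ is a lattice walk in $[0,j]\times[0,k]$ whose endpoints lie on a line $p+q=\nu$.

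The walk goes from size $n$ to size $n+1$ as often as it goes back, so $\sum_t\varepsilon_t|S_{t-1}|=-\ell/2$. It therefore suffices to prove, for all such lattice walks, that

$$I\triangleq\sum_t\varepsilon_tp_{t-1}\le\mu_d\,\ell/2. \tag{5}$$

Take a shortest counterexample. Both sides of (5) are additive when we split the walk at an interior vertex on the line, or remove a closed subwalk. Hence its interior vertices are distinct and lie strictly on one side of the line. The reflection $(p,q)\mapsto(j-p,k-q)$ preserves $I$, because $\sum_t\varepsilon_t=0$. We may thus assume that they lie below the line.

If $\ell_p$ steps change $p$, then

$$I=\int p\,\mathrm d(p+q)-\ell_p/2,$$

with the integral taken along the walk. Closing the walk along the line adds nothing to the integral. By Green's formula, the integral is at most the enclosed area. The enclosed region lies in the convex polygon

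$$R\triangleq\big([p_-,p_+]\times[q_-,q_+]\big)\cap\{p+q\le\nu\},$$

where the rectangle is the bounding box of the walk.

Compare the walk with the lattice walk

$$(\nu-q_+,q_+)\to(p_-,q_+)\to(p_-,q_-)\to(p_+,q_-)\to(p_+,\nu-p_+).$$

This follows the boundary of $R$ counterclockwise, so its integral equals the area of $R$. It has $(\nu-q_+-p_-)+(p_+-p_-)$ steps that change $p$. The original walk has at least as many, since it visits $p_-$ and $p_+$ and both its endpoints have $p\ge\nu-q_+$. The same argument applies to $q$. The comparison walk therefore has value $I^*\ge I$ and length $2h\le\ell$, where $h=\nu-p_--q_-\in\{1,\dots,d\}$.

It descends $h$ steps to $(p_-,q_-)$ and then ascends $h$ steps. For $0\le n<h$, pair the upward step starting $n$ levels above this corner, at $(p,q)$, with the downward step starting $n+1$ levels above it, at $(p',q')$. Then $p-p'\le n$. Also $p'\ge n+1-k$ and $p\le j$, so $p-p'\le d-1-n$. Consequently

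$$I\le I^*\le\sum_{n<h}\min(n,d-1-n)\le\mu_dh\le\mu_d\ell/2,$$

a contradiction. □

We needed level walks, and not only closed ones, in order to handle arcs whose capacity is exhausted. Fix $u^0>0$, and let $y(S)=\min(u^0,w(S))$ and $r(S)=u^0-y(S)$. Let $\eta>0$ be at most $\delta\underline w/2$ and at most every positive value of $r(\cdot)$.

**Lemma 3** *If $r$ changes at $N$ steps of a closed walk, then $\sum_t\varepsilon_ty(S_{t-1})\le-\eta N/2$.*

*Proof* Call step $t$ *live* if $r(S_{t-1})>0$. A step that changes $r$ is live or is cyclically followed by a live step. It thus suffices to bound the sum by $-\eta$ times the number of live steps. Since $\sum_t\varepsilon_t=0$, the sum equals

$$\sum_{t\text{ live}}\varepsilon_t\big(w(S_{t-1})-u^0\big). \tag{6}$$

If all steps are live, apply Lemma 2. Otherwise split the live steps into maximal cyclic runs. A run of $\ell$ steps starts at a set $S$ and ends with an upward step $S'\to S''$, where $w(S')<u^0\le w(S'')$. We turn the run into a level walk, for which the terms in $u^0$ cancel.

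- If $|S''|\le|S|$, append upward steps until the size is $|S|$. Their terms $\varepsilon(w-u^0)$ are nonnegative. By Lemma 2, the run contributes at most $-\delta\underline w\ell/2$ to (6).
- If $|S''|>|S|$, delete the last step, whose term is $-r(S')$. Append downward steps from $S'$ until the size is $|S|$. Their terms are positive. By Lemma 2, the run contributes at most $-r(S')-\delta\underline w(\ell-1)/2$.

Both bounds are at most $-\eta\ell$. □

### 3.2 Solution by exchanging cuts

Start with a profile $\mathbf C$ of $u^0$-minimum cuts, and repeat the following round.

**Step 1.** Put $r=r^{\mathbf C}$. If $r$ is self-reproducing, stop and return the QNE constructed in Proposition 1.

**Step 2.** Otherwise find a profile $\widehat{\mathbf C}$ of $r$-minimum cuts with $r^{\widehat{\mathbf C}}\ne r$. Replace $C^f$ by $\widehat C^f$ for $f=1,2,\dots$, ending the round as soon as the residual vector changes.

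**Theorem 1** *Suppose that Assumption S holds, the overlap is at most $d$, and the effort ratio is at most $\rho<\rho_d$. Then the game has a QNE, and the procedure finds one in finitely many rounds. If capacities and efforts are integers and $w_{\max}$ is the largest effort, Step 2 is executed at most*

$$4d^2|\mathcal A|\,w_{\max}/\delta$$

*times. Each round needs $O(F|\mathcal A|)$ maximum-flow computations.*

*Proof* Every replacement $C^f\to\widehat C^f$ adopts a cut that is minimum for the current residual vector $r$. Let $S_a=S_a(\mathbf C)$ just before the replacement, and let $\varepsilon_a\in\{-1,0,1\}$ be the change in $|S_a|$. Then

$$0\le r(C^f)-r(\widehat C^f)=\sum_a\varepsilon_ay_a(S_a)-\big[u^0(\widehat C^f)-u^0(C^f)\big]. \tag{7}$$

Sum (7) over the replacements in $N$ executions of Step 2. The brackets telescope to a nonnegative number, because the initial cuts are minimum for $u^0$. Hence $\sum_aW_a\ge0$, where $W_a$ is the sum of the terms $\varepsilon_ay_a(S_a)$.

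The efforts of the members of $D_a$ on $a$ are all zero or all positive. In the first case $W_a=0$ and $r_a$ never changes. Choose $\eta$ valid in Lemma 3 for all arcs of the second kind. For such an arc, $S_a$ follows a walk among the subsets of $D_a$. Close it with at most $d$ steps, each contributing at most $dw_{\max}$ in absolute value. If $r_a$ changed $N_a$ times, Lemma 3 gives

$$W_a\le d^2w_{\max}-\eta N_a/2.$$

Every execution of Step 2 changes some $r_a$. Therefore $N\le\sum_aN_a\le2d^2|\mathcal A|w_{\max}/\eta$. For integer data we may take $\eta=\delta/2$. □

The theorem allows any number of interdictors, and the bound for integer data does not involve the capacities. When $d=2$, every finite effort ratio is allowed.

## 4 Nonexistence above the threshold

We now construct a chain of choices between cuts that transmits a binary signal with increasing strength. The last choice then forces the first to reverse.

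### 4.1 Switch networks

A *switch system* consists of the following data.

- There are finitely many *switches* $i$. Each has an owner among the interdictors, a bias $\beta_i\in\mathbb R$, and a state $\tau_i\in\{0,1\}$ (off or on). Each is either *ordinary* or *reversed*.
- *Links* join switches of the same owner. A link has weight $J_{ij}=J_{ji}>0$ if it joins two ordinary switches, and $J_{ij}=J_{ji}<0$ if it joins an ordinary and a reversed switch. There are no other links, and $J_{ij}=0$ for unlinked pairs.
- Each *shared arc* has a capacity and an effort vector, and is attached to at most one switch of each interdictor.

Let $S_a(\tau)$ be the set of owners of the switches attached to $a$ that are on. For two states $\tau',\tau$ put

$$\phi_i(\tau',\tau)\triangleq\sum_jJ_{ij}\tau'_j+\sum_{a\text{ attached to }i}y_a(S_a(\tau))-\beta_i .$$

We say that $(\tau',\tau)$ *drives* $i$ to $1$ if $\phi_i>0$, and to $0$ if $\phi_i<0$.

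**Lemma 4** *A switch system determines a game on an acyclic network of linear size, with zero efforts on all arcs except the shared ones, such that:*

(a) *If the game has a QNE, there is a state $\tau$ such that $(\tau,\tau)$ drives no switch $i$ to $1-\tau_i$.*

(b) *Suppose that, for some state $\tau$ and some ordering of the switches, $(\tau',\tau)$ drives $i$ to $\tau_i$ whenever $\tau'$ agrees with $\tau$ before $i$. Then the game has a QNE.*

*Proof* Use distinct origins and destinations. For a switch $i$ owned by $f$, create a node $i$ and arcs $(s_f,i)$ and $(i,t_f)$. Represent a link by an arc of capacity $|J_{ij}|$. Direct it according to a fixed order if both ends are ordinary, and toward the reversed end otherwise.

Give each shared arc $a=(a',a'')$ new endpoints. Attach it to an ordinary switch $i$ of $f$ by the arcs $(i,a')$ and $(a'',t_f)$. Attach it to a reversed one by $(s_f,a')$ and $(a'',i)$. These connectors have capacity $u^0_a+1$.

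The order origins, ordinary switches, nodes $a'$, nodes $a''$, reversed switches, destinations shows that the network is acyclic. It also shows that $\mathcal R_f$ consists exactly of the arcs created for $f$ and the shared arcs attached to its switches.

In an $f$-cut, regard an ordinary switch as on if it is on the origin side, and a reversed switch as on if it is on the destination side. The states determine which links and which arcs $(s_f,i)$, $(i,t_f)$ are cut. For each shared arc attached to a switch that is on, that arc or one of its two connectors must also be cut. The shared arc is strictly the cheapest choice. These arcs alone form a cut $C^f(\tau)$, since for a switch that is off we can put $a'$ and $a''$ on its side.

A positive link $i\to j$ contributes $J_{ij}\tau_i(1-\tau_j)$ to the capacity, and a negative link contributes $-J_{ij}\tau_i\tau_j$. The positive capacities of $(s_f,i)$ and $(i,t_f)$ can have any difference. Choose them so that, up to a constant, $r(C^f(\tau'))$ equals

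$$E_f(\tau';r)\triangleq\sum_{i\text{ of }f}\tau'_i\Big(\beta_i-\sum_{a\text{ attached to }i}(u^0_a-r_a)\Big)-\sum_{\text{links }\{i,j\}\text{ of }f}J_{ij}\tau'_i\tau'_j$$

for every residual vector $r$. Each minimizer $\tau'$ of $E_f$ gives a minimum cut $C^f(\tau')$. Every minimum cut is of this form, with the possible addition of arcs of residual capacity zero.

Let $r^\tau$ be the residual vector of the profile $(C^f(\tau))_f$. Turning switch $i$ on, with the others in state $\tau'$, decreases $E_f(\cdot;r^\tau)$ by $\phi_i(\tau',\tau)$.

For (a), take a self-reproducing $r$, and let $\tau$ minimize each $E_f(\cdot;r)$. Then $r=r^\tau$, and the assertion follows.

For (b), suppose that $\tau'\neq\tau$ differs from $\tau$ only on switches of $f$. Correcting the first difference strictly lowers $E_f(\cdot;r^\tau)$. Hence $\tau$ gives the unique minimizer. Adding arcs of residual capacity zero to cuts does not change the residual vector, so $r^\tau$ is self-reproducing. □

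A small perturbation of all capacities in this network only perturbs the biases, link weights and loads. The proof continues to apply to the perturbed system.

### 4.2 Amplifying a signal

An *activity* consists of a list $(f_1,\dots,f_k)$ of distinct interdictors, an effort vector $w$, and a capacity $v>0$. With $y(S)=\min(v,w(S))$, its *yield* is the vector $e\in\mathbb R^F$ given by

$$e_{f_i}\triangleq y(\{f_1,\dots,f_{i-1}\})-y(\{f_i,\dots,f_k\}), \tag{8}$$

and zero off the list.

**Proposition 2** *Suppose that finitely many activities with lists in $P=\{1,\dots,n\}$, $n\geq1$, satisfy the following conditions:*

(i) *some finite sequence of them, with repetitions allowed, has total yield positive in every coordinate of $P$;*

(ii) *for each $k=2,\dots,n$, one of them has list $(1,\dots,k)$ and positive yield for $k$.*

*Consider the games on acyclic networks in which each arc has either zero efforts or the efforts and capacity of one of these activities. One of these games has no QNE, and this persists under small perturbations of its capacities. If the activities have rational data, deciding whether such a game has a QNE is NP-hard.*

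*Proof* A list of length one has nonpositive yield, so $n\ge2$.

**Step 1: growing stocks.** Start with a stock vector $z^0=(K,0,\dots,0)$. For a sequence of activities with yields $e^1,\dots,e^T$, put $z^t=z^{t-1}+e^t$. We claim that there is an integer $K$ with the following property. For every $M$, some sequence has $z^t_f>0$ whenever $f$ is in the $t$-th list, and has $z^T_f>M$ for all $f\in P$.

Let $B$ be the sum of the maximum norms of the yields in (i). For $k=2,\dots,n$ in turn, use the $k$-th activity of (ii) $N_k$ times. It does not affect coordinates larger than $k$. Choose $N_n,N_{n-1},\dots,N_2$ and then $K$, in this order. Make the stock created for each interdictor exceed $B$ plus the sum of the maximum norms of all later yields in this initial phase. Every stock is then positive from its creation onward and exceeds $B$ at the end of the phase. Repeating the sequence in (i) keeps all stocks positive and makes them arbitrarily large. This proves the claim.

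**Step 2: a system with no equilibrium.** Some activity in (i) has positive yield for interdictor 1. Delete the entries after 1 from its list. The new yield $e^*$ still has $e^*_1>0$. Put $J=K+1$, choose an integer $m$ with $me^*_1>J$, and apply Step 1 with $M=m\|e^*\|_\infty$.

Create switches in the following order.

- First comes an input switch $0$, owned by interdictor 1.
- For $t=1,\dots,T$, create one switch for each member of the $t$-th list, in list order. Attach them all to one new shared arc with the data of that activity.
- Finally create one switch for each member of the shortened list, in list order. Attach them all to $m$ new shared arcs with the data of that activity.

The last switch, denoted $o$, belongs to interdictor 1 and is the only reversed switch. Link each ordinary switch to the next ordinary switch of the same owner, if there is one. The weight is the owner's stock just after the earlier switch; for switch $0$ it is $K$. Link $0$ and $o$ with weight $-J$.

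For $i\ne0$, take the least value of $\phi_i$ when all earlier switches are on in both $\tau'$ and $\tau$. Subtract its greatest value when they are all off in both, and call the difference the *margin* of $i$. By monotonicity of the loads and (8), the margin of $o$ is $me^*_1-J>0$. The margin of an ordinary switch is

$$\text{incoming link weight}-\text{outgoing link weight}+\text{owner's yield}.$$

Here absent links count as zero, and the yield is multiplied by $m$ in the final group. By construction, this margin is zero if there is an outgoing link and positive otherwise.

Decrease the $j$-th positive link of each owner by $j\epsilon$, for a small rational $\epsilon>0$. All margins become positive. We can therefore choose the biases so that

$$\text{each } i\ne0 \text{ is driven to } b\in\{0,1\}\text{ whenever all earlier switches have state } b \text{ in }\tau'\text{ and }\tau. \tag{9}$$

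Set $\beta_0=-1/2$. Then $|\phi_0|<J$ in all states. Moreover, $\phi_0>0$ when all switches are off, and $\phi_0<0$ when all are on.

In a state as in Lemma 4(a), induction using (9) gives $\tau_i=\tau_0$ for all $i$. Switch $0$ is then driven to $1-\tau_0$, a contradiction. Hence there is no QNE. Only finitely many strict inequalities were used, so the conclusion survives small perturbations of the capacities.

**Step 3: hardness.** Satisfiability is NP-complete for formulas in which each clause contains only positive or only negated literals [5, problem LO2]. Given such a formula, take one copy of the system of Step 2 for each clause.

For each variable, add an ordinary switch of interdictor 1. Link it with weight $J$ to the input switch of every clause containing that variable. For a negated clause with $k$ literals, increase the input bias by $kJ$. If a clause is false under $\tau'$, its $\phi_0$ is the same as in Step 2. If it is true, its input is driven to $1$ for a positive clause and to $0$ for a negated clause, because $|\phi_0|<J$ in Step 2.

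The activity in (ii) for $k=2$ has $y(\{1\})>0$. To a variable switch with $l$ links, and to it alone, attach $m'$ arcs with that activity's data, where $m'$ is the least integer with $m'y(\{1\})>lJ$. Put its bias midway between these two numbers. This switch $i$ is then driven to $\tau_i$ by every pair $(\tau',\tau)$.

If a QNE exists, the state in Lemma 4(a) satisfies every clause, since a false clause would reproduce the contradiction of Step 2. Conversely, take a satisfying assignment. Turn all switches of positive clauses on and all switches of negated clauses off. With the variable switches ordered first, Lemma 4(b) applies. The reduction has polynomial size. □

### 4.3 Sharpness of the threshold

**Theorem 2** *Fix $d\ge3$ and $\rho>\rho_d$. Consider the games satisfying Assumption S with $d$ interdictors, an acyclic network, and effort ratio at most $\rho$.*

(a) *For some network and efforts, there is no QNE for a nonempty open set of capacities.*

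(b) *Given integer capacities and efforts, deciding whether a QNE exists is NP-complete. This remains true when the efforts are bounded by a constant depending only on $d$ and $\rho$.*

*Proof* By decreasing $\rho$, we may assume that it is rational. For (ii) in Proposition 2, use $w=(\rho,1,\dots,1)$ and a large capacity.

For (i), use the list $(1,\dots,d)$. Let the first $\lfloor(d-1)/2\rfloor$ efforts be $\rho$ and the others be $1$. Write $A_n$ and $B_n$ for the sums of the first and the last $n$ efforts. For $0\le n<d$,

$$\Delta_n\triangleq A_n-B_{n+1}=(\rho-1)\min(n,d-1-n)-1 .$$

Choose $h\in\{1,\dots,d\}$ maximizing $\sum_{n<h}\Delta_n$. The maximum is positive because $\rho>\rho_d$. Since $\Delta_{d-1}=-1$, we have $h<d$, and maximality gives $\Delta_h\le0$.

Take the capacity $v=A_h$, so that $B_h\le v\le B_{h+1}$. The coordinates of the yield sum to

$$\sum_{n=0}^{d-1}\big[\min(v,A_n)-\min(v,B_{n+1})\big]=\sum_{n<h}\Delta_n>0 .$$

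The $d$ cyclic relabelings of this activity therefore have a total yield that is positive in every coordinate.

Proposition 2 now gives (a) and NP-hardness. The data of the reduction can be chosen with a common denominator independent of the formula. Scaling by it gives integer data and bounded efforts. For membership in NP, guess a profile $\mathbf C$ and test (2) for $r^{\mathbf C}$. □

For fixed $d$ and $\rho$, and polynomially bounded integer efforts, the same number $\rho_d$ thus separates guaranteed existence with polynomial-time computation from NP-completeness.

## 5 No restriction on the effort ratio

Fix $F$ and an arbitrary set $\mathcal W\subseteq\mathbb R^F_+$. We now allow each arc to have any effort vector in $\mathcal W\cup\{0\}$.

### 5.1 Arcs that cannot be severed

A *partial $\mathcal W$-game* is a game with such effort vectors that satisfies Assumption S and $\sum_fw^f_a<u^0_a$ for all $a$.

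Call $\mathcal W$ *balanced* if, for every nonempty set $P$ of interdictors, there is a nonzero $\kappa\in\mathbb R^P_+$ such that

$$\sum_{\{f,g\}\subseteq T}\big|\kappa_fw^g-\kappa_gw^f\big|\le\sum_{f\in T}\kappa_fw^f\qquad\text{for all }T\subseteq P,\ w\in\mathcal W. \tag{10}$$

**Theorem 3** (a) *If $\mathcal W$ is balanced, then for each network and assignment of effort vectors, the partial $\mathcal W$-game has a QNE for all admissible capacities outside finitely many hyperplanes.*

(b) *If $\mathcal W$ is not balanced, some partial $\mathcal W$-game has no QNE for a nonempty open set of capacities. If $\mathcal W$ is also finite and rational, deciding existence for partial $\mathcal W$-games is NP-complete.*

*Proof* (a) For a profile $\mathbf C$ and distinct $f$-cuts $C',C''$, the difference $r^{\mathbf C}(C')-r^{\mathbf C}(C'')$ is a nonconstant affine function of $u^0$. Exclude the zeros of these finitely many functions. Minimum cuts are then unique.

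Let the interdictors, one at a time, replace a nonminimum cut by the minimum one. If this process stops, the residual vector is self-reproducing. Otherwise it cycles. Let $P$ be the set of interdictors that move in a cycle, take $\kappa$ from (10), and extend it by zeros.

Each inequality (7) along the cycle is strict. Multiply it by the mover's $\kappa_f$ and sum. The terms in $u^0$ cancel, so the closed walk of some arc satisfies

$$\sum_{f,g}\kappa_fw^gI_{fg}>0,\qquad I_{fg}\triangleq\sum_{t\text{ a step of }f}\varepsilon_t\,\mathbf 1[g\in S_{t-1}].$$

Let $n_f$ be the number of times $f$ is added in this walk. Then $I_{ff}=-n_f$ and $|I_{fg}|\le n_f$. For $f\ne g$, the sum $I_{fg}+I_{gf}$ is the total change of $\mathbf 1[f,g\in S]$, which is zero. Therefore

$$\sum_{f,g}\kappa_fw^gI_{fg}\le\sum_{\{f,g\}}|\kappa_fw^g-\kappa_gw^f|\min(n_f,n_g)-\sum_f\kappa_fw^fn_f .$$

Summing (10) over the sets $T=\{f:n_f\ge k\}$, $k\ge1$, shows that the right side is nonpositive. This is a contradiction.

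(b) Consider activities with $w\in\mathcal W$ and capacity $1+\sum_fw^f$. For a list $(f_1,\dots,f_k)$ enumerating $T$,

$$\kappa^{\mathsf T}e=\sum_{j<i}\big(\kappa_{f_i}w^{f_j}-\kappa_{f_j}w^{f_i}\big)-\sum_{f\in T}\kappa_fw^f .$$

Order the vectors $(\kappa_f,w^f)$ by decreasing slope. This expression then equals the left side of (10) minus its right side.

Hence, for some $P$, every $\kappa$ in the unit simplex of $\mathbb R^P$ has $\kappa^{\mathsf T}e>0$ for some activity with list in $P$. By compactness, finitely many activities suffice. By the minimax theorem, a convex combination of their yields is positive on $P$. Its coefficients may be taken rational, so (i) of Proposition 2 holds.

Choose a minimal nonempty $P$ for which (i) holds; then $|P|\ge2$. Every $f\in P$ has $w^f>0$ for some $w\in\mathcal W$. Otherwise deleting $f$ from all lists would leave the other yields unchanged. Also, some $w\in\mathcal W$ is nonconstant on $P$. Otherwise every yield would have a nonpositive coordinate sum.

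Call a list $(f_1,\dots,f_k)$ in $P$ *growing* if, for each $i\ge2$, some $w\in\mathcal W$ has $w(\{f_1,\dots,f_{i-1}\})>w^{f_i}$. A longest growing list has $k\ge2$. Suppose that it omits some $g\in P$. By maximality, $w^g\ge w^{f_1}+w^{f_2}$ for all $w\in\mathcal W$. Choosing $w$ with $w^{f_2}>0$ shows that $(g,f_1,\dots,f_k)$ is growing, a contradiction.

The list thus enumerates $P$, which gives (ii) after relabeling. Apply Proposition 2. Membership in NP follows as in Theorem 2. □

**Remark 1** The whole of $\mathbb R^2_+$ is balanced, with equal weights $\kappa_f$. Two interdictors who cannot sever arcs therefore have a QNE for almost all capacities, even when some arcs are accessible to only one of them. Example 1 shows that budgets destroy this conclusion. □

### 5.2 General value functions

Now let $\psi_f$ in (1) be any function of the form

$$\psi_f(r)=\min_{1\le k\le K_f}\Big(b^{f,k}+\sum_a\lambda^{f,k}_ar_a\Big),\qquad\lambda^{f,k}\ge0. \tag{11}$$

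This covers sums of maximum flows, negatives of minimum flow costs when the flow problem remains feasible, and averages of these over finitely many scenarios. Let the costs be $(x^f_a)^2/(2w^f_a)$ on $x^f_a\ge0$, with $x^f_a$ fixed at zero when $w^f_a=0$.

The sufficiency proof below uses a fictitious objective for the first-order conditions, an idea familiar from oligopoly theory [11].

**Theorem 4** *All games with these quadratic costs, value functions of the form (11), and effort vectors in $\mathcal W\cup\{0\}$ have a QNE if and only if $\mathcal W$ lies on one ray from the origin.*

*Proof* Suppose that $w^f_a=\kappa_f\sigma_a$ with $\kappa,\sigma\ge0$. Let $y$ minimize

$$\sum_{a:\sigma_a>0}\frac{y_a^2}{2\sigma_a}+\sum_f\kappa_f\psi_f(u^0-y)$$

over $0\le y\le u^0$, with $y_a=0$ when $\sigma_a=0$. Choose for each $f$ any piece $\lambda^f$ active at $u^0-y$. Substituting these pieces gives an upper bound that is exact at $y$, so $y$ minimizes that bound too. Hence

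$$y_a=\min\Big(u^0_a,\sum_fw^f_a\lambda^f_a\Big)\quad\text{for every choice of active pieces.} \tag{12}$$

Let $\underline\lambda^f_a$ be the least $a$-th coefficient among the active pieces of $f$. By (12), we can choose $x^f_a\in[0,w^f_a\underline\lambda^f_a]$ with $\sum_fx^f_a=y_a$. If $y_a<u^0_a$, then (12) forces $x^f_a=w^f_a\lambda^f_a$ for every active piece. In all cases,

$$x^f_a=\min\Big(w^f_a\lambda^f_a,\Big(u^0_a-\sum_{g\ne f}x^g_a\Big)_+\Big)\quad\text{for every active piece }\lambda^f. \tag{13}$$

By Lemma 1, (13) is exactly the condition for a QNE.

Conversely, suppose that $\mathcal W$ does not lie on a ray. Then there are $w,\widehat w\in\mathcal W$ and interdictors $f,g$ such that $(w^f,w^g)$ and $(\widehat w^f,\widehat w^g)$ are linearly independent. Form a new set of $2N$ interdictors, consisting of $N$ copies each of $f$ and $g$, with the two induced effort vectors.

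Suppose that these two vectors are balanced. By convexity and symmetry, the weights in (10) for the full set can be taken constant on each group of copies, with $\kappa_f+\kappa_g=1$. Taking $T$ to be the full set gives

$$N|\kappa_fw^g-\kappa_gw^f|\le\kappa_fw^f+\kappa_gw^g,$$

and likewise for $\widehat w$. Linear independence makes this impossible for large $N$. Theorem 3(b) thus supplies a game among the copies with no self-reproducing vector.

On its network, let $\psi_f$ and $\psi_g$ be the sums of the maximum flows of their respective copies, and let all other value functions vanish. Suppose that this game has a QNE $x$. For any minimum cuts of the copies, (13) holds with $\lambda^f_a$ equal to the number of copies of $f$ whose cut contains $a$, and likewise for $g$. As in the first half of Proposition 1,

$$u_a(x)=\big(u^0_a-\lambda^f_aw^f_a-\lambda^g_aw^g_a\big)_+ .$$

So $u(x)$ is self-reproducing in the game among the copies, a contradiction. □

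## 6 Conclusion

For sum-form maximum-flow interdiction games with separable costs and bound constraints, the number $\rho_d$ in (4) is the exact boundary for guaranteed existence of a QNE. Below it, exchanging minimum cuts finds a local Nash equilibrium without convexity or a potential for the game. Above it, existence is NP-complete. Theorems 3 and 4 give corresponding exact criteria for arcs that cannot be severed and for general value functions with quadratic costs. We have not settled the endpoint $\rho=\rho_d$, the max-form capacities of [7], or the conditions under which binding budgets still permit an equilibrium.
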